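\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Q{\mathbb Q}
\def\F{\mathbb F}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\h{\hfill$\square$\medskip}
\def\pf{\noindent{\bf Proof. }}
\def\bd{\operatorname{bd}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf SOLVABILITY BY RADICALS OF GENERALIZED SYLVESTER AND FERMAT-TORRICELLI PROBLEMS WITH A CONVEX TARGET}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} Nam, Hoang and An constructed the solutions of a generalized Sylvester problem and a generalized Fermat-Torricelli problem for three Euclidean balls in the plane. We determine how far such constructions extend when one target is a fixed compact convex set $K$. For $n\ge3$ we prove, with no regularity assumption on $K$, that the center of the smallest ball in $\R^n$ that intersects $K$ and encloses (or intersects) $n$ variable balls can be expressed by radicals if and only if $K$ is itself a Euclidean ball. For a semialgebraic convex body $K$ in the plane, to be enclosed or intersected, the Sylvester problem is solvable by radicals exactly when the boundary of $K$ consists of finitely many circular arcs and segments, and then square roots suffice. For such bodies the same condition characterizes solvability by radicals of the Fermat-Torricelli problem for $K$ and two variable points, while square roots suffice exactly for polygons. The formulas may use arbitrary case distinctions and countably many real constants depending on $K$.

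\medskip
\noindent{\bf Key words.} Smallest intersecting ball problem, Fermat-Torricelli problem, problem of Apollonius, Galois group, Lie sphere geometry.}

\section{Introduction}

The \emph{Sylvester problem} of covering finitely many points by a smallest circle can be solved with ruler and compass. This remains true for balls in place of points, in any dimension, because the optimal ball is found from linear equations and one quadratic equation; see \cite{meg,fg}, and \cite{ca} for an algorithm that handles enclosed and intersected balls together.

The \emph{Fermat-Torricelli problem} of minimizing a sum of distances is less forgiving. Bajaj \cite{baj} proved that it is not solvable by radicals for five points in the plane. The related problem of Alhazen, which asks for a point of reflection on a circular mirror, leads to a quartic equation and has no ruler and compass solution \cite{neu}.

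Nam and Hoang \cite{nh} formulated both problems for general target sets. Nam, Hoang and An \cite{nha} then specialized to Euclidean balls and gave step by step constructions for three balls in the plane. Their Sylvester constructions end with a circle of Apollonius, and their Fermat-Torricelli construction includes a point of Alhazen. It is natural to ask which other targets admit constructions. The closest work known to us treats particular shapes: tangency equations for spheres, lines and ellipsoids \cite{lb}, circles tangent to three ellipses \cite{ett}, and reflection in quadric mirrors \cite{fmv}. High degree alone does not exclude radicals, as a nearest point problem in \cite{duff} shows. We know of no earlier classification of the targets.

This paper gives such a classification when one target is a fixed compact convex set $K\subset\R^n$ and the others are variable balls. Our main result, Theorem \ref{main}, says that if the Sylvester problem is solvable by radicals, then the distance function of $K$ (or the farthest distance function, if $K$ is to be enclosed) agrees almost everywhere with countably many functions of the kind that arise from spheres and hyperplanes. When $n\ge3$ and $K$ is to be intersected, this forces $K$ to be a ball (Theorem \ref{ball}). Thus no other convex set, not even a segment, can be substituted for one of the balls. In the plane, among semialgebraic sets, both constructions extend by radicals exactly to the sets bounded by circular arcs and segments (Corollary \ref{plane} and Theorem \ref{ftthm}).

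We use the monodromy method of Harris \cite{har} and classical Lie sphere geometry \cite{cec}. The problem of Apollonius with $n$ balls excludes every shape except spheres, hyperplanes and cyclides of Dupin, for which it has degree at most four. The cyclides are excluded by a second argument, in which only two balls touch the optimal ball and the degree goes up. Section 2 contains the models and tools. Section 3 treats the Sylvester problem, and Section 4 the planar Fermat-Torricelli problem.

\section{Preliminaries}

Our \emph{standing assumptions} are that $n\ge2$, that $K\subset\R^n$ is nonempty, compact and convex, and that $\ph$ is one of the functions
\[
D(x;K):=\min_{q\in K}\|x-q\|,\qquad M(x;K):=\max_{q\in K}\|x-q\|.
\]
We write $U:=\{x\mid\ph(x)>0\}$ and $\B$ for the closed unit ball. A point counts as a ball. The function $\ph$ is convex and Lipschitz. If it is differentiable at $x\in U$, then $\nabla\ph(x)=(x-q)/\|x-q\|$, where $q$ is the nearest or farthest point. The function $D(\cdot;K)$ has a locally Lipschitz gradient on $U$, and its subdifferential at $y\in K$ is the intersection of $\B$ with the normal cone.

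For data $z=(C_1,\dots,C_m)$ with $C_i=(a_i,\rho_i)\in\R^n\times\R$, the generalized Sylvester problem is
\begin{equation}\label{syl}
\mbox{minimize }\ \mathcal G_z(x):=\max\{\ph(x),\ \|x-a_1\|+\rho_1,\dots,\|x-a_m\|+\rho_m\},\quad x\in\R^n.
\end{equation}
The ball with center $a_i$ and radius $|\rho_i|$ is to be enclosed if $\rho_i>0$ and intersected if $\rho_i<0$. A \emph{model} is a choice of the signs of $\rho_1,\dots,\rho_n$, with $m=n$. We call $z$ \emph{nontrivial} if $\min\mathcal G_z>0$. The minimizer $x(z)$ is then unique. Indeed, $\|\cdot-a_i\|^2$ and $M(\cdot;K)^2$ are strictly convex, so only $D(\cdot;K)$ could be active at the midpoint of two minimizers, and it has no positive local minimum.

For $n=2$ we also consider the generalized Fermat-Torricelli problem
\begin{equation}\label{ft}
\mbox{minimize }\ \mathcal H(x):=D(x;K)+\|x-a\|+\|x-b\|,\quad x\in\R^2.
\end{equation}

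A vector is \emph{generic} over a field $\F$ if its coordinates are algebraically independent over $\F$. It is \emph{radical} over $\F$ if they lie in a finite Galois extension with solvable group, and \emph{constructible} over $\F$ if they lie in a tower of quadratic extensions.

\begin{definition}\label{def}{\rm
Problem (\ref{syl}) is \emph{solvable by radicals} if, for some model and some countable field $k\subset\R$, the point $x(z)$ is radical over $k(z)$ for every nontrivial $z$ of that model which is generic over $k$. It is \emph{constructible} if, for some countable $k\subset\R$, the point $x(z)$ is constructible over $k(z)$ for every $m$ and every nontrivial $z$. Problem (\ref{ft}) is \emph{solvable by radicals} (respectively \emph{constructible}) if, for some countable $k\subset\R$ and all $(a,b)$ generic over $k$, some minimizer is radical (respectively constructible) over $k(a,b)$.}
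\end{definition}

Any procedure that obtains the solution from the data and countably many constants by arithmetic and root extraction yields solvability by radicals, whatever tests it uses to select a formula. We may enlarge $k$, so we assume that $k$ is algebraically closed in $\R$ unless otherwise stated. Then $\bar k=k(\sqrt{-1})$, and the irreducible equation over $k$ of a real point of transcendence degree $n$ in $\R^{n+1}$ is absolutely irreducible. Almost every real vector is generic over a given countable field.

We use the following standard facts. All fields have characteristic zero.

\smallskip
\noindent{\bf (T1)} If $h$ is radical over $\F(w)$ and $w$ is generic over $\F(h)$, then $h$ is radical over $\F$.

\noindent{\bf (T2)} If a formal power series $h(\eta)$ in several variables, with coefficients in an extension of $\F$, is radical over $\F(\eta)$, then $h(0)$ is radical over $\F$. For one variable, extend the $\eta$-adic valuation to a solvable Galois extension containing $h$. The residue field contains $h(0)$, and its Galois group is a quotient of the decomposition group. Several variables are removed one at a time.

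\noindent{\bf (T3)} An irreducible projective variety of dimension $j\ge1$ and degree $\delta$ over an algebraically closed field meets a generic linear space of codimension $j$ in $\delta$ distinct points, which avoid any given proper closed subset. The Galois group over the function field of the Grassmannian permutes them as the symmetric group $S_\delta$. See \cite[Chapter III, \S1]{acgh} for curves; the general case follows by Bertini's theorem.

\noindent{\bf (T4)} A point of an absolutely irreducible $k$-variety $W$ whose transcendence degree over $k$ is $\dim W$ is called a \emph{generic point} of $W$. Any two generic points correspond under a $k$-isomorphism of the fields that they generate.

\noindent{\bf (T5)} A locally Lipschitz function is differentiable almost everywhere, and its derivative vanishes almost everywhere on each of its level sets \cite[Chapter 3]{eg}.

\section{A Generalized Sylvester Problem with a Convex Target}

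\subsection{Targets That Admit a Construction}

\begin{definition}{\rm
A \emph{round function} is one of the form $s\pm\|x-c\|$, or $s+\la u,x\ra$ with $\|u\|=1$. We say that $\ph$ is \emph{piecewise round} if there are countably many round functions, called \emph{pieces}, such that at almost every $x\in U$ the value of $\ph$ equals that of some piece.}
\end{definition}

The next proposition adapts the usual computation for balls \cite{meg,fg}.

\begin{proposition}\label{suff}
If $\ph$ is piecewise round with finitely many pieces, then problem {\rm(\ref{syl})} is constructible.
\end{proposition}
\pf Let $k$ contain the parameters of the pieces. By (T5), at almost every $x\in U$ some piece $g$ has the same value and gradient as $\ph$. If $g=s-\|\cdot-c\|$, the subgradient inequality for $\ph$ forces any two such points $x,x'$ onto one ray from $c$. Such pieces may therefore be discarded. If $\ph=M(\cdot;K)$ and $g$ is affine with gradient $u$, then $q:=x-\ph(x)u\in K$, and
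\[
g(x')=\ph(x')\ge\|x'-q\|\ge\la u,x'-q\ra=g(x')
\]
forces $x'$ onto the line $x+\R u$. So in this case affine pieces may be discarded too.

Let $x=x(z)$ and $r=\mathcal G_z(x)$, and add the functions $\rho_i+\|\cdot-a_i\|$ to the list of pieces. We may assume that $x$ is not the center of a piece. The set $\partial\ph(x)$ is the convex hull of the limits of gradients at points tending to $x$ outside any given null set \cite[Theorem 2.5.1]{cla}. From $0\in\partial\mathcal G_z(x)$ and Carath\'eodory's theorem we obtain pieces $g_0,\dots,g_l$ with $g_j(x)=r$ whose gradients $u_j$ at $x$ are affinely independent and satisfy
\[
\textstyle\sum_j\theta_ju_j=0,\qquad\theta_j>0 .
\]
Here $l\ge1$. Since $D(\cdot;K)$ is differentiable on $U$, we can arrange that at most one $g_j$ is affine and that $g_0$ is not.

For the nonaffine pieces write $g_j=s_j+\|\cdot-c_j\|$ and $R_j=r-s_j>0$. For $j\ge1$ put $d_j=c_j-c_0=R_0u_0-R_ju_j$, or $d_j=u_j$ if $g_j$ is affine. Every linear relation among the $u_j$ is a multiple $\gamma\theta$ of $\theta$. For a relation arising from one among the $d_j$, the coefficient of $u_0$ gives $\gamma\theta_0=-\gamma R_0\sum\theta_j/R_j$, summed over the nonaffine $j\ge1$. So $\gamma=0$. Thus $d_1,\dots,d_l$ form a basis of the span of the $u_j$, which contains $x-c_0$.

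Subtracting the equations $\|x-c_j\|^2=(r-s_j)^2$ from one another, and using the affine piece directly, we express each $\la d_j,x\ra$ as an affine function of $r$. Hence $x=p+rq$ with $p,q\in k(z)^n$, and $\|p+rq-c_0\|^2=(r-s_0)^2$. If this were an identity in $r$, differentiation would give $\la u_j,q\ra=1$ for all $j$, contrary to $\sum\theta_ju_j=0$. So $r$ and $x$ have degree at most two over $k(z)$. \h

\subsection{The Problem of Apollonius for a Hypersurface}

For $X=(x,r)\in\R^{n+1}$ put $N(X):=\|x\|^2-r^2$. On $V:=\R^{n+1}\times\R\times\R$ consider
\[
Q(X,\xi,\xi'):=N(X)-\xi\xi',\qquad \sigma(X):=(X,1,N(X)).
\]
The same letters $N,Q$ denote the associated bilinear forms and their extensions to larger fields. The signature of $Q$ is $(n+1,2)$. The map $\sigma$ identifies $\C^{n+1}$ with the chart $\xi\ne0$ of the Lie quadric $\{Q=0\}\subset\mathbb P^{n+2}$, and
\[
N(X-C)=-2Q(\sigma(X),\sigma(C)).
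\]
At $v=\sigma(X)$, the derivative $d\sigma$ is an isometry from $(\C^{n+1},N)$ onto $v^\perp/\C v$. For a polynomial $f(X)$ we write $\nabla_Nf:=(\nabla_xf,-f_r)$.

Let $f\in k[X]$ be absolutely irreducible, and let $T$ be the projective closure of $\sigma(\{f=0\})$. By Klein's theorem \cite[Exercise II.6.5]{hart}, which applies since $n+2\ge4$, the ideal of $T$ is $(Q,F)$ for a form $F$ of some degree $d=d(f)$. Thus $\deg T=2d$. We can take $F$ real, and $F\circ\sigma$ is a constant multiple of $f$.

\begin{lemma}\label{apol}
The variety
\[
W_1:=\{(X,C_1,\dots,C_n)\mid f(X)=0,\ N(X-C_i)=0\mbox{ for all }i\}
\]
is irreducible of dimension $n^2+n$. At a generic point of $W_1$, the vector $z=(C_1,\dots,C_n)$ is generic over $k$. If $d\ge3$, then $X$ is not radical over $k(z)$.
\end{lemma}
\pf The variety is isomorphic to $\{f=0\}\times\{N=0\}^n$, which proves the first claim. Let $L_z$ be the span of the vectors $\sigma(C_i)$. The fiber of $W_1$ over $z$ is the affine part of $T\cap\mathbb P(L_z^\perp)$.

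The null lines of a general $n$-dimensional subspace of $V\otimes\C$ form a smooth quadric of dimension $n-2$, and they span the subspace. Hence $z\mapsto L_z$ dominates the Grassmannian $G$. Its general fiber is open in the $n$th power of this quadric, so it is irreducible if $n\ge3$. It consists of two points if $n=2$. Therefore the algebraic closure of $\bar k(G)$ in $\bar k(z)$ has degree at most two.

By (T3), the fiber of $W_1$ over a generic $z$ has $2d$ points, so $W_1$ dominates the space of data. The Galois group of these points over $\bar k(z)$ has index at most two in $S_{2d}$. It contains the alternating group $A_{2d}$, which is transitive and not solvable when $d\ge3$. \h

We call $f$ \emph{cyclidic} if it is a constant multiple of $Q(P\sigma(X))$, where $V=V_1\oplus V_2$ is an orthogonal decomposition, $P$ is the projection onto $V_1$, and each $V_i$ is Lorentzian (nondegenerate with exactly one negative direction) of dimension at least three. This requires $n\ge3$. Such decompositions are the classical description of the cyclides of Dupin \cite{pin,cec}, and the real zeros of $f$ are the oriented spheres tangent to the cyclide.

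\begin{lemma}\label{low}
Suppose that $f$ has a nonsingular real zero and that $N(\nabla_Nf)$ vanishes on $\{f=0\}$. If $d=1$, then the real zeros of $f$ form the graphs of at most two round functions. If $d=2$, then $f$ is cyclidic.
\end{lemma}
\pf Normalize so that $f=F\circ\sigma$, and let $\nabla_QF$ be the gradient with respect to $Q$. At a zero $X$ of $f$, Euler's identity puts $\nabla_QF(v)$ in $v^\perp$, where $v=\sigma(X)$. By the chain rule its class modulo $v$ is $d\sigma(\nabla_Nf)$. Hence $Q(\nabla_QF)$ vanishes on $T$.

If $d=1$, then $F=Q(c,\cdot)$ with $Q(c)=0$. Either $c$ is a multiple of some $\sigma(C)$, and the equation is $N(X-C)=0$; or $c$ has $\xi=0$, and the equation is $r=s+\la u,x\ra$ with $\|u\|=1$.

If $d=2$, write $F(v)=Q(Av,v)$ with $A$ real and self-adjoint. The form $Q(Av)$ lies in the ideal $(Q,F)$, so $A^2$ is a linear combination of $A$ and $I$. After adding a multiple of $Q$ to $F$, we have $A^2=\gamma I$ with $\gamma$ real. The ideal $(Q,F)$ is prime and contains no nonzero linear form. So it contains no quadratic form of rank one or two.

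\noindent{\bf Case 1:} $\gamma=0$. The image of $A$ is totally isotropic, so $F$ has rank at most two. This is impossible.

\noindent{\bf Case 2:} $\gamma<0$. Then $Q(Av)=\gamma Q(v)$, so $Q$ and $-Q$ have the same signature. This is impossible since $n+1\ne2$.

\noindent{\bf Case 3:} $\gamma>0$. Let $V_1,V_2$ be the eigenspaces of $A$. They are orthogonal, and they are nonzero since $F\notin(Q)$. The ideal is generated by $Q(Pv)$ and $Q(v-Pv)$, so $\dim V_i\ge3$. The real points of $T$ are Zariski dense. If $V_1$ were definite, they would all lie in $\mathbb P(V_2)$, and the ideal would contain a linear form. The same applies to $V_2$. Hence each $V_i$ has exactly one negative direction. \h

\subsection{Two Balls and a Cyclide}

Let $n\ge3$ and $e:=(0,\dots,0,1)$. When the hypersurface and exactly two balls are active, the optimality conditions take the form
\begin{equation}\label{crit}
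f(X)=N(X-C_1)=N(X-C_2)=0,\qquad
\tfrac12\lambda_0\nabla_Nf(X)+\lambda_1(X-C_1)+\lambda_2(X-C_2)=e.
\end{equation}
Let $W_2$ be the variety of all solutions $(X,\lambda,C_1,C_2)$ with $\lambda_1\lambda_2N(C_1-C_2)\ne0$.

\begin{lemma}\label{irr}
The variety $W_2$ is irreducible of dimension $2n+2$.
\end{lemma}
\pf Put $Z=\lambda_1(X-C_1)$ and $g=e-\frac12\lambda_0\nabla_Nf(X)$. Then $N(g)=-\lambda_1\lambda_2N(C_1-C_2)$ on $W_2$. So $W_2$ is the product of $(\C^*)^2$, with coordinates $\lambda_1,\lambda_2$, and the variety
\[
\{(X,\lambda_0,Z)\mid f(X)=0,\ N(g)\ne0,\ N(Z)=N(g-Z)=0\}.
\]
The pairs $(X,\lambda_0)$ form an irreducible variety of dimension $n+1$. The projection to it is smooth, hence open, because $Z$ and $g-Z$ are linearly independent. Its fibers are the affine quadrics $\{g/2+Z'\mid Z'\perp g,\ N(Z')=-N(g)/4\}$. They are irreducible of dimension $n-1$, and the lemma follows. \h

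\begin{lemma}\label{cyc}
Suppose that $f$ is cyclidic. At a generic point of $W_2$, the vector $(C_1,C_2)$ is generic over $k$, and $X$ is not radical over $k(C_1,C_2)$.
\end{lemma}
\pf By (T4) it suffices to exhibit one point of $W_2$, over some extension field, with these two properties. Scaling $f$ only changes $\lambda_0$, so let $f=Q(P\sigma(X))$.

\smallskip
\noindent{\bf Step 1: Degeneration to a cone.} The real null vectors of $V_1$ and $V_2$ span $V$, so one of them has $\xi\ne0$. Interchanging $V_1$ and $V_2$ only changes the sign of $f$. We may thus assume that $v=\sigma(X_0)\in V_2$ for a real point $X_0$. Then
\[
f_\ve(X):=\ve^{-2}f(X_0+\ve X)
\]
is a polynomial in $\ve$ and $X$, and $f_0(X)=Q(P\,d\sigma(X))$. Pull back the decomposition $v^\perp/\R v=V_1\oplus(v^\perp\cap V_2)/\R v$ by $d\sigma$. We get an $N$-orthogonal decomposition $\R^{n+1}=E_1\oplus E_2$, with $E_1$ Lorentzian of dimension at least three and $E_2\ne0$ positive definite. Moreover $f_0(X)=N(Y)$ and $\frac12\nabla_Nf_0=Y$, where $Y$ is the component of $X$ in $E_1$.

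Write $e=e'+\kappa\tau$ with $e'\in E_1$, $\tau\in E_2$, $N(\tau)=1$ and $\kappa\in\R$. Then $N(e')=-1-\kappa^2$. Choose a nondegenerate subspace $E\subseteq E_1$ of dimension three containing $e'$.

\smallskip
\noindent{\bf Step 2: A solution for the cone.} Let $\mu,\nu$ be indeterminates over $\C$, and choose $\alpha_1,\alpha_2,\alpha_3$ with
\[
\alpha_1+\alpha_2=\mu\alpha_3,\qquad \kappa+\alpha_2-\alpha_1=\nu\alpha_3,\qquad \alpha_1^2+\alpha_2^2+\alpha_3^2=-1-\kappa^2 .
\]
This amounts to a quadratic equation for $\alpha_3$ with constant term $1+\frac32\kappa^2\ne0$. So $\alpha_3\ne0$, and $\F:=\C(\mu,\nu,\alpha_3)$ has degree at most two over $\C(\mu,\nu)$. By Witt's theorem, $E\otimes\F$ has an orthonormal basis $b_1,b_2,b_3$ with $e'=\sum\alpha_ib_i$. Take
\[
C_1=b_1+\tau,\qquad C_2=b_2-\tau,
\]
so that $N(C_1-C_2)=6$. For $X=\sum y_ib_i+t\tau$ and $\Lambda:=\lambda_0+\lambda_1+\lambda_2$, system (\ref{crit}) for $f_0$ becomes
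\begin{gather}
2y_1=1+(t-1)^2,\quad 2y_2=1+(t+1)^2,\quad 2y_3^2=-(t^4+8t^2+4),\label{s1}\\
\Lambda y_3=\alpha_3,\quad \lambda_1=\Lambda y_1-\alpha_1,\quad\lambda_2=\Lambda y_2-\alpha_2,\label{s2}\\
\lambda_1(t-1)+\lambda_2(t+1)=\kappa.\label{s3}
\end{gather}
Given (\ref{s1}) and (\ref{s2}), equation (\ref{s3}) says that $t^3+4t=y_3(\mu t+\nu)$. Hence every root $t$ of
\begin{equation}\label{sextic}
2(t^3+4t)^2+(\mu t+\nu)^2(t^4+8t^2+4)=0
\end{equation}
gives a solution. Equation (\ref{sextic}) describes the intersection of the generic line $w=\mu t+\nu$ with the plane sextic
\[
2(t^3+4t)^2+w^2(t^4+8t^2+4)=0 .
\]
This curve is irreducible, because $t^4+8t^2+4$ has simple roots and is coprime to $t^3+4t$. By (T3), the Galois group of (\ref{sextic}) over $\C(\mu,\nu)$ is $S_6$, and over $\F$ it contains $A_6$. Fix a root $t$. It has degree six over $\F$ and is not radical over $\F$.

We have $y_3\ne0$ and $\Lambda\ne0$. After multiplication by $t^3+4t$, the quantities $\lambda_1$, $\lambda_2$ and $\lambda_1+\lambda_2$ become polynomials in $t$ over $\F$ of degree at most three, with constant terms $\alpha_3\nu$, $\alpha_3\nu$ and $2\alpha_3\nu$. So they are nonzero too.

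It follows that the Jacobian of (\ref{crit}) with respect to $(X,\lambda)$ is nonsingular at this solution. Indeed, it is block diagonal. On $E_1\cap E^\perp$ it is $\Lambda I$, and on $E_2\cap\tau^\perp$ it is $(\lambda_1+\lambda_2)I$. In the remaining block, (\ref{s1}) and (\ref{s2}) determine $y_1,y_2,y_3,\Lambda,\lambda_1,\lambda_2$ successively with nonzero pivots, and $t$ is a simple root of (\ref{sextic}).

\smallskip
\noindent{\bf Step 3: Return to the cyclide.} Let $\eta_1,\eta_2$ be vectors of $n+1$ new indeterminates each. By the formal implicit function theorem, our solution extends to a solution $(\tilde X,\tilde\lambda)$, with coordinates in $\F(t)[[\eta,\ve]]$, of system (\ref{crit}) for $f_\ve$ and the data $C_i+\eta_i$. Then
\[
X'=X_0+\ve\tilde X,\qquad \lambda'=\tilde\lambda/\ve,\qquad C_i'=X_0+\ve(C_i+\eta_i)
\]
is a point of $W_2$, and $(C_1',C_2')$ is generic over $\C$. If $X'$ were radical over $k(C_1',C_2')$, then $\tilde X$ would be radical over $\F(\eta,\ve)$. By (T2), $t$ would be radical over $\F$, which is a contradiction. \h

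\subsection{Characterization of the Solvable Targets}

\begin{theorem}\label{main}
If problem {\rm(\ref{syl})} is solvable by radicals, then $\ph$ is piecewise round. If $K$ is semialgebraic, then solvability by radicals, constructibility, and piecewise roundness of $\ph$ are equivalent.
\end{theorem}
\pf Fix the field $k$ and the model from Definition \ref{def}. By (T5), almost every $x\in U$ has the following properties: it is generic over $k$; the function $\ph$ is differentiable at $x$; and for every $p\in k[X]$ with $p(x,\ph(x))=0$, the gradient of $p(\cdot,\ph(\cdot))$ vanishes at $x$. Fix such an $x$ and put $r=\ph(x)$, $X=(x,r)$ and $u_0=\nabla\ph(x)$. For $a_i\ne x$ we use the notation
\[
u_i=\frac{x-a_i}{\|x-a_i\|},\qquad C_i=(a_i,\ r-\|x-a_i\|).
\]
Then $X-C_i=\|x-a_i\|(u_i,1)$ and $N(X-C_i)=0$.

\smallskip
\noindent{\bf Step 1: All balls are active.} Consider the tuples $(a_1,\dots,a_n)$ for which $z=(C_1,\dots,C_n)$ belongs to the model and $0$ is interior to the convex hull of $u_0,\dots,u_n$. They form a nonempty open set. Choose one that is generic over $k(X)$. All functions in (\ref{syl}) equal $r$ at $x$, and $0\in\partial\mathcal G_z(x)$. So $z$ is nontrivial and $x(z)=x$. If $z$ is generic over $k$, then $x$, and hence $X$, is radical over $k(z)$.

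Suppose that $r$ is transcendental over $k(x)$. Then $(X,z)$ is a generic point of the irreducible variety $\{N(X-C_i)=0\mbox{ for all }i\}$ of dimension $n^2+n+1$. This variety dominates the space of data, because it contains the varieties of Lemma \ref{apol}. So $z$ is generic, and $X$ is not even algebraic over $k(z)$. This is a contradiction.

Thus $X$ is a generic zero of an absolutely irreducible $f\in k[X]$, and $(X,z)$ is a generic point of $W_1$. Lemma \ref{apol} gives $d(f)\le2$. Since $r$ is a simple root of $f(x,\cdot)$, we have $f_r(X)\ne0$. By the choice of $x$,
\begin{equation}\label{grad}
\nabla_Nf(X)=-f_r(X)\,(u_0,1).
\end{equation}
Hence $N(\nabla_Nf)$ vanishes at a generic zero of $f$, and therefore at every zero. Lemma \ref{low} applies.

\smallskip
\noindent{\bf Step 2: Two balls are active.} Suppose that $d(f)=2$. Then $n\ge3$ and $f$ is cyclidic. Make a new choice of $a_1$ and of numbers $\theta_0,\theta_1>0$, jointly generic over $k(X)$, and put
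\[
a_2=x+\theta_0u_0+\theta_1u_1 .
\]
We can do so with the signs of $\rho_1,\rho_2$ prescribed by the model. With $\theta_2=\|x-a_2\|$ we have $\sum_{i=0}^2\theta_iu_i=0$, so $\sum_{i=0}^2\theta_i(u_i,1)$ is a positive multiple of $e$. By (\ref{grad}), system (\ref{crit}) holds with $\lambda_1,\lambda_2>0$. Also $N(C_1-C_2)\ne0$, since $u_1\ne u_2$. The numbers $\theta_0,\theta_1$ are algebraic over $k(X,a_1,a_2)$, so this point of $W_2$ has transcendence degree $2n+2$. By Lemmas \ref{irr} and \ref{cyc}, $(C_1,C_2)$ is generic over $k$, and $X$ is not radical over $k(C_1,C_2)$.

For $i\ge3$ now take $C_i=(a_i,\rho_i)$ with the prescribed signs and with $\|x-a_i\|+\rho_i<r$, jointly generic over $k(X,C_1,C_2)$. The resulting $z$ is generic and nontrivial, and $x(z)=x$. So $X$ is radical over $k(z)$, and by (T1) over $k(C_1,C_2)$. This is a contradiction.

\smallskip
We have shown that $d(f)=1$. Since $k[X]$ is countable, Lemma \ref{low} implies that $\ph$ is piecewise round.

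If $K$ is semialgebraic, the graph of $\ph$ lies in the zero set of a nonzero polynomial. A round function that agrees with $\ph$ on a set of positive measure corresponds to an irreducible factor of this polynomial. So finitely many pieces suffice, and Proposition \ref{suff} completes the proof. \h

\begin{theorem}\label{ball}
Let $n\ge3$, let $K\subset\R^n$ be any nonempty compact convex set, and let $\ph=D(\cdot;K)$. The following are equivalent:\\
{\rm(1)} Problem {\rm(\ref{syl})} is solvable by radicals.\\
{\rm(2)} Problem {\rm(\ref{syl})} is constructible.\\
{\rm(3)} $K$ is a Euclidean ball.
\end{theorem}
\pf Proposition \ref{suff} shows that (3) implies (2), and clearly (2) implies (1). Assume (1), so that $\ph$ is piecewise round. Apply (T5) to $\ph$ and to the locally Lipschitz map $u=\nabla\ph$. At almost every $x\in U$, the derivative of $u$ equals the Hessian of a round function with gradient $u(x)$. It therefore has the form $\kappa(x)(I-uu^T)$.

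By the coarea formula there is $t>0$ for which this holds at almost every point of $\Sigma:=\{\ph=t\}=\bd(K+t\B)$. This is a connected $C^1$ hypersurface with unit normal $u$. After a rotation, write $\Sigma$ locally as a graph $p(\xi)=(\xi,g(\xi))$ over a cube in $\R^{n-1}$. The Lipschitz map $w=u\circ p$ satisfies $\partial_jw=\kappa\,\partial_jp$ almost everywhere. In particular $\partial_jw_i=\kappa\delta_{ij}$ for $i,j\le n-1$. So $w_i$ depends only on $\xi_i$, and $\kappa=w_1'(\xi_1)=w_2'(\xi_2)$ almost everywhere. Here we use $n\ge3$.

Hence $\kappa$ equals a constant $\kappa_0$ almost everywhere on the cube, and $w-\kappa_0p$ is constant there. By connectedness, $u(x)=\kappa_0x+u^*$ on all of $\Sigma$ for a fixed vector $u^*$. As $u$ is not constant on $\Sigma$, we have $\kappa_0\ne0$, and $\|u\|=1$ shows that $\Sigma$ is a sphere. Thus $K+t\B$ is a ball. Subtracting support functions, we see that $K$ is a ball. \h

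For $\ph=M(\cdot;K)$ there are more solvable targets. For instance, Proposition \ref{suff} applies to the convex hull of finitely many balls. The next result restricts the curved part of the boundary for both choices of $\ph$.

\begin{proposition}\label{local}
Let $n\ge2$ and let $\ph$ be piecewise round. Then every connected open part of $\bd K$ that is a $C^3$ hypersurface with positive principal curvatures lies on a sphere. In particular, if all of $\bd K$ is of this kind and problem {\rm(\ref{syl})} is solvable by radicals, then $K$ is a ball.
\end{proposition}
\pf Fix $y_0$ in this part, and let $u(y)$ be the outer unit normal for $y$ near $y_0$. If $\ph=D(\cdot;K)$, put $x=y+tu(y)$ with $t>0$. If $\ph=M(\cdot;K)$, put $x=y-tu(y)$ with $t$ large. In both cases $\ph(x)=t$. In the second case this follows from an inequality $\la y-q,u(y)\ra\ge\delta\|y-q\|^2$ for $q\in\bd K$, with $\delta>0$ fixed. That inequality holds by Taylor's formula for $q$ near $y_0$ and by compactness for the other $q$.

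The map $(y,t)\mapsto x$ is a local $C^2$ diffeomorphism, and $\nabla\ph(x)=\pm u(y)$. So on a small connected open set $\ph$ is $C^3$. Its Hessian has the eigenvalues $0$ and $\kappa_i/(t\kappa_i\pm1)>0$, where the $\kappa_i$ are the principal curvatures. Hence
\[
c(x):=x-(n-1)\nabla\ph(x)/\Delta\ph(x)
\]
is a $C^1$ map. By (T5), almost every $c(x)$ is the center of one of the countably many pieces. By (T5) again, $c$ has zero derivative, so it is constant. All normal lines near $y_0$ pass through this point, and so $\|y-c\|$ is locally constant. Connectedness gives the conclusion. \h

\begin{corollary}\label{plane}
Let $K\subset\R^2$ be semialgebraic, and let $\ph$ be either $D(\cdot;K)$ or $M(\cdot;K)$. Problem {\rm(\ref{syl})} is solvable by radicals if and only if $\bd K$ is a finite union of points, segments and circular arcs. In this case it is constructible.
\end{corollary}
\pf The boundary is a finite union of points, segments and analytic arcs of positive curvature. So the condition is necessary by Theorem \ref{main} and Proposition \ref{local}. Conversely, suppose that it holds. A nearest or farthest point $y$ of $x$ is either one of finitely many endpoints, or $x-y$ is normal to a segment or arc at $y$. Hence $\ph$ has finitely many round pieces, and Proposition \ref{suff} applies. \h

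The obstruction is also present for rational data. We use Hilbert's irreducibility theorem as in \cite{duff}.

\begin{corollary}
Suppose that $K$ is semialgebraic over $\Q$ and that $\ph$ is not piecewise round. Then every model contains a nontrivial rational $z$ for which $x(z)$ is not radical over $\Q$.
\end{corollary}
\pf By Theorem \ref{main}, some coordinate $x_j(z_0)$ is not radical over $\Q(z_0)$ for some nontrivial $z_0$ of the model that is generic over $\Q$. The map $x(\cdot)$ is semialgebraic over $\Q$. So $x_j(z_0)$ satisfies an irreducible equation $p(z_0,x_j)=0$ with rational coefficients, and its Galois group over $\Q(z_0)$ is not solvable. A semialgebraic set over $\Q$ that contains a generic point contains a neighborhood of it. Thus all $z$ near $z_0$ are nontrivial and satisfy $p(z,x_j(z))=0$. By Hilbert's theorem \cite[Chapter 9]{lang}, the rational $z$ at which $p(z,\cdot)$ stays irreducible with the same Galois group are dense in the real topology. \h

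\begin{example}{\rm
In $\R^3$, we seek the smallest ball that contains $a=(1,0,1)$ and intersects both the segment $K=\{(0,0)\}\times[-3,3]$ and the unit ball centered at $b=(0,2,0)$. Let $x=(x_1,x_2,t)$ be its center and $r$ its radius. Testing the center $(0,\frac12,0)$ gives $r\le\frac32$, so $|t|<3$. The optimal balls for the three pairs of targets have centers $(\frac12,0,1)$, $(0,\frac12,0)$ and $a+\frac{\sqrt6-1}{2\sqrt6}(b-a)$. Each of them misses the remaining target. So all three targets are active, and $(x_1,x_2,0)$, $x-a$, $x-b$ are linearly dependent. With $A=t^2-2t+2$ and $B=t^2+3$, these conditions read
\[
x_1^2+x_2^2=r^2,\qquad 2x_1=A,\qquad 2r=B-4x_2,\qquad tx_2=A(1-t).
\]
Elimination gives $12A^2(1-t)^2-8ABt(1-t)+(B^2-A^2)t^2=0$, that is,
\[
20t^6-92t^5+258t^4-416t^3+437t^2-240t+48=0 .
\]
This polynomial has no root modulo $7$. Modulo $11$ its factorization into irreducibles is $9(t-5)(t^5+7t^4+5t^3+2t^2+6t+7)$. Hence it is irreducible over $\Q$, and its Galois group contains a $5$-cycle and is doubly transitive. A solvable doubly transitive group has prime power degree, so $t$ cannot be expressed by radicals.}
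\end{example}

\section{A Generalized Fermat-Torricelli Problem with a Convex Target}

\subsection{Points of Reflection on an Algebraic Curve}

We identify $\R^2$ with $\C$ and use the coordinates $\zeta=y_1+iy_2$ and $\omega=y_1-iy_2$. Let $\Gamma$ be an absolutely irreducible real plane curve with infinitely many real points, and let $\mu:=d\zeta/d\omega$ on $\Gamma$. At a nonsingular real point with unit tangent $\tau$ we have $\mu=\tau^2$. If a ray from $a$ is reflected there toward $b$, then $(\zeta-a)(\zeta-b)$ is a real multiple of $\tau^2$. Therefore
\begin{equation}\label{refl}
(\zeta^2-\mu^2\omega^2)-(a+b)\zeta+ab+(\bar a+\bar b)\mu^2\omega-\bar a\bar b\,\mu^2=0 .
\end{equation}
For a circle this is Alhazen's quartic. In general it is a hyperplane section of the image of
\[
\Phi:=[\,\zeta^2-\mu^2\omega^2:\zeta:1:\mu^2\omega:\mu^2\,]:\ \Gamma\dashrightarrow\mathbb P^4 .
\]
The map $\Phi$ is birational onto its image, since it determines $\zeta$ and $\omega$. Let $\delta$ be the degree of the image.

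\begin{lemma}\label{deg}
We have $\delta=1$ for a line, $\delta=4$ for a circle, and $\delta\ge5$ for every other $\Gamma$.
\end{lemma}
\pf Lines and circles are checked directly: after a similarity, $\zeta=\omega$ and $\mu=1$, or $\zeta\omega=1$ and $\mu=-\zeta^2$. In general we work on the smooth projective model of $\Gamma$. There $\delta$ is the degree of the least divisor $\Delta$ that bounds the poles of the five functions. Hence $\delta\ge2\deg\mu$. If $\mu$ is constant, then $\Gamma$ is a line. Assuming $\delta\le4$, two cases remain.

\noindent{\bf Case 1:} $\deg\mu=2$. Then $\Delta$ is the polar divisor of $\mu^2$. So every pole of $\zeta$ is a pole of $\mu$, and $\omega=(\mu^2\omega)/\mu^2$ is regular there. At a pole of $\zeta$ of order $j$, the function $\mu=d\zeta/d\omega$ thus has a pole of order at least $j+1$. It follows that $\deg\zeta=1$. By complex conjugation $\deg\omega=1$ as well. So $\omega$ is a M\"obius function of $\zeta$, and $\Gamma$ is a line or a circle.

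\noindent{\bf Case 2:} $\deg\mu=1$. Then $g:=\zeta-\mu\omega$ is a rational function of $\mu$, with $g'=-\omega$ and
\[
\zeta^2-\mu^2\omega^2=g\,(g-2\mu g').
\]
A pole of $g$ at $\mu\ne0,\infty$ gives this function a pole of order at least three. Together with the double pole of $\mu^2$, this gives $\delta\ge5$. So $g=\sum c_j\mu^j$ is a Laurent polynomial. At real points $\bar\mu=1/\mu$ and $\bar g=-g/\mu$, whence $c_{1-j}=-\bar c_j$. Since $\omega$ is not constant, the largest exponent $J$ is at least two. The extreme exponents of $g(g-2\mu g')$ are $2J$ and $2-2J$, so $\delta\ge4J-2\ge6$. This is a contradiction. \h

\subsection{Characterization of the Solvable Targets}

\begin{theorem}\label{ftthm}
Let $K\subset\R^2$ be compact and convex with nonempty interior.\\
{\rm(1)} If problem {\rm(\ref{ft})} is solvable by radicals, then countably many lines and circles cover $\bd K$ up to a set of length zero. If it is constructible, then lines alone suffice.\\
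{\rm(2)} Let $K$ be semialgebraic. Problem {\rm(\ref{ft})} is solvable by radicals if and only if $\bd K$ is a finite union of segments and circular arcs. It is constructible if and only if $K$ is a polygon.
\end{theorem}
\pf (1) Parametrize $\bd K$ counterclockwise by arc length. By (T5), almost every boundary point $y$ lies outside $k^2$ and has a unit tangent $\tau$ that is orthogonal to $\nabla p(y)$ for all $p\in k[y_1,y_2]$ with $p(y)=0$. Fix such a $y$. Choose $t_1,t_2>0$ and $0<\alpha<\pi/6$ with $(t_1,t_2,\tan\alpha)$ generic over $k(y,\tau)$, and put
\[
a=y+t_1\tau e^{-i\alpha},\qquad b=y-t_2\tau e^{i\alpha}.
\]
The gradient of $\|\cdot-a\|+\|\cdot-b\|$ at $y$ is $-2\sin\alpha$ times the outer unit normal $-i\tau$. Since $2\sin\alpha<1$, we get $0\in\partial\mathcal H(y)$. This sum of two distances is strictly convex near $y$, so $y$ is the only minimizer. Equation (\ref{refl}) holds with $\mu=\tau^2$.

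The vector $w=(a+b,ab,\bar a+\bar b,\bar a\bar b)$ has transcendence degree three over $\bar k(y,\tau)$. So it is a generic point of the hyperplane in $w$-space given by (\ref{refl}). If $w$ satisfied a nonzero polynomial over $\bar k$, this hyperplane would be a component of its zero set, and so would be defined over $\bar k$. Then $\zeta\in\bar k$, which we have excluded. Thus $w$ and $(a,b)$ are generic over $k$.

By hypothesis $y$ is radical over $k(a,b)$, and by (\ref{refl}) $\tau$ is algebraic over this field. Hence $k(y,\tau)$ has transcendence degree $4-3=1$. So $y$ is a generic point of an absolutely irreducible curve $\Gamma$ over $k$, and $\tau$ is tangent to $\Gamma$. Now $\Phi(y)$ is one of the $\delta$ points of a generic hyperplane section. By (T3) their Galois group over $\bar k(w)$ is $S_\delta$. The field $\bar k(a,b,\bar a,\bar b)$ is a Galois extension of $\bar k(w)$ of degree four, so over it the group still contains $A_\delta$. Therefore $\delta\le4$, and $\Gamma$ is a line or a circle by Lemma \ref{deg}. If $y$ is constructible, the circle is excluded as well, because $A_4$ is transitive and is not a $2$-group. There are only countably many curves over $k$, which proves (1).

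(2) Necessity follows from (1), since $\bd K$ consists of finitely many points and analytic arcs. For sufficiency, let $k$ contain the coordinates of the vertices and the centers and radii of the arcs. If $[a,b]$ meets $K$, then $a$ or an intersection point of $[a,b]$ with $\bd K$ is a constructible minimizer. Otherwise no minimizer $x$ is interior to $K$, and we may assume that $x$ is not $a$, $b$ or a vertex.

\noindent{\bf Case 1:} $x\notin K$. The three gradients at $x$ are unit vectors with sum zero, so they meet at $120^\circ$. If the nearest point of $K$ is a vertex $c$, or is interior to an arc with center $c$, then $x$ is the Torricelli point of $a,b,c$. If it is interior to a side, then $x$ is the intersection of lines of known directions through $a$ and $b$. In both cases $x$ is constructible.

\noindent{\bf Case 2:} $x\in\bd K$. The sum of the unit vectors from $x$ toward $a$ and $b$ is a nonzero normal vector, so (\ref{refl}) holds. For generic $(a,b)$ this equation has degree one on a side and degree four on an arc. So $x$ is constructible in the first case and radical in the second. \h

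\section{Concluding Remarks}

We have shown that the constructions of \cite{nha} are close to the limit of what radicals can express. In the plane, the only further semialgebraic convex bodies are those bounded by circular arcs and segments. In higher dimensions, no other compact convex set can take the place of an intersected ball.

Our results for the Sylvester problem use $n$ balls with variable radii. We do not know whether two such balls already force the conclusion of Theorem \ref{ball} for every $K$, and we have not classified the solvable targets when all radii are zero. Projection onto $K$ is not a primitive operation in Definition \ref{def}, and it would be interesting to know what it adds. The Fermat-Torricelli problem with a convex target in dimension $n\ge3$ is not treated here.

\end{document}
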